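\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Mechanism for the Convergence of \\ Iterated Correlation Matrices from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustering algorithm CONCOR replaces an $n\times n$ matrix by the Pearson correlation matrix of its rows, again and again, until every entry is close to $\pm1$. It has been observed to converge since 1968, but for $n\ge4$ convergence has been proved only near the limit or in special families. We prove that, from a matrix of independent Gaussian or uniform entries, the iteration converges to a $\pm1$ matrix with probability at least $1-e^{-cn}$ for large $n$. We also prove, for every $n\ge 3$, that the starting matrices which converge to any other limit form a null set. Our approach reads one step of the iteration as a stretching of unit vectors along their own principal axes. We show that this stretching is injective at each fixed rank, and that it expands a suitable volume when the rank is at least two and the mean correlation is small.
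\end{abstract}

\section{Introduction}

Correlation matrices are the input to many methods for clustering and visualization. One of the oldest such methods feeds the correlation matrix back into itself \cite{McQuitty, BBA}. For a real $n\times n$ matrix $A$ with no constant row, let $f(A)$ be the matrix of Pearson correlations between its rows, and set
\[
R_0=f(A),\qquad R_{k+1}=f(R_k).
\]
In practice $R_k$ soon approaches a \textit{sign matrix} $\sigma\sigma^T$, where $\sigma\in\{\pm1\}^n$ contains both signs. The resulting split into two groups is the basis of CONCOR in social network analysis \cite{BBA}, and the same iteration drives generalized association plots \cite{Chen}.

Why the sequence converges is a long-standing question, raised explicitly in \cite{Schwartz, Chen}. Recent experiments \cite{AH1} found convergence from matrices of independent uniform entries in dimensions up to $2000$, and asked for a proof. Global convergence is known for $n=3$ \cite{AH2}, and that paper leaves all higher dimensions open.

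We prove convergence from a random start, with probability tending to one exponentially fast in $n$. Our point of departure is the observation of Jain, Radhakrishnan and Uhler \cite{JRU} that stretching data along its own top singular vectors can align it, in the sense of cosine similarity. One step of CONCOR is such a stretching, and a sign matrix is a state of perfect alignment. We establish three results.

\begin{enumerate}
\item We show that $f$ is injective on the correlation matrices of any given rank whose rank it preserves, and we bound its Jacobian from below (Theorem \ref{thm:jac}).
\item For every $n\ge3$ and almost every $A$, we show that $R_k$ converges to a sign matrix if it converges at all, and also if the mean entry of $R_k$ has limit superior at most $1/16$. Every fixed point other than a sign matrix is linearly unstable (Theorems \ref{thm:balanced} and \ref{thm:fixed}).
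\item Let $A$ have independent entries that are standard Gaussian or uniform on $[-1,1]$. For large $n$, with probability at least $1-e^{-cn}$, we show that $R_k$ converges to a sign matrix whose two groups have nearly equal size (Theorem \ref{thm:random}). The number of steps required is unbounded in $n$, contrary to an empirical law of \cite{AH1} (Corollary \ref{cor:time}).
\end{enumerate}

We do not prove unconditional convergence from every start, or from almost every start, at a fixed $n\ge4$.

\section{Related Work}

The iteration was introduced by McQuitty \cite{McQuitty} and by Breiger, Boorman and Arabie \cite{BBA}. Schwartz \cite{Schwartz} analyzed iterated \textit{covariance}, which reduces to matrix powers, and left the correlation case unproved because the normalization changes at every step. He also found fixed points that are not sign matrices. Chen \cite{Chen} described the rank reduction and the elliptical structure of the iterates. Kruskal \cite{Kruskal} gave a local convergence argument near a sign matrix, and Alhajj Hassan \cite{AH3} corrected its estimate and established the sharp quadratic order.

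The closest earlier result is due to Alhajj Hassan \cite{AH2}. For $n=3$, it shows that every orbit converges to one of seven fixed points, and that almost every orbit converges to a sign matrix. The proof rests on a monotonicity identity for $3\times3$ matrices of rank two. The formula in our Lemma \ref{lem:stretch} and the eigenvector relation that opens Appendix \ref{app:fixed} appear there for $n=3$. That paper also shows that orbits remain well defined in every dimension, which our Lemma \ref{lem:collapse} makes quantitative.

The work \cite{JRU} studies how cosines change under a single stretching by a power of the data's second moment matrix, in order to explain the latent spaces of autoencoders. It does not consider iterated correlation. We borrow several further ideas. Proving almost everywhere convergence by means of an expanding density is the principle of Rantzer's dual Lyapunov theorem \cite{Rantzer}. The passage from linear instability to a null basin follows the pattern of \cite{Lee}. Taking $2^k$-th roots of the $k$-th iterate imitates B\"ottcher's construction in complex dynamics. Our comparison with Gaussian matrices uses Lindeberg's method with a soft maximum, as in \cite{Chatterjee}.

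\section{Viewing Iterated Correlation as Stretching}

Throughout, $n\ge3$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\lambda_j$ for the $j$-th largest eigenvalue, and $\avg$ for an average over $i\in[n]$. Let $\sym M=(M+M^T)/2$ and $\Pi=I-\one\one^T/n$. Then
\[
f(A)=D^{-1}A\Pi A^TD^{-1},\qquad D=\diag(|\Pi A^Te_i|).
\]
A correlation matrix $R$ is the Gram matrix of unit vectors $x_1,\dots,x_n$. To these we attach
\[
m=\avg x_i,\qquad z_i=x_i-m,\qquad C=\avg z_iz_i^T=\avg x_iz_i^T,\qquad s_i=|C^{1/2}x_i|.
\]
We call $b(R)=|m|$ the \textit{imbalance} of $R$. Its square is the mean entry of $R$. The following two lemmas describe one step and the long-run spectrum (proofs in Appendix \ref{app:basic}).

\begin{lemma}\label{lem:stretch}
If $R\ne\one\one^T$, then every centered row of $R$ has norm at least $1-b(R)>0$, and
\[
f(R)_{ij}=\cos\big(C^{1/2}x_i,\,C^{1/2}x_j\big).
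\]
\end{lemma}

\begin{lemma}\label{lem:collapse}
Let $R_0\ne\one\one^T$ and $\delta=1/(4n^4)$. For all $k\ge1$, we have $b(R_k)^2\le1-n^{-2}$, and every centered row of $R_k$ has squared norm at least $\delta$. There is an integer $r\in[1,n-1]$, the \textbf{terminal rank}, such that $\lambda_r(R_k)\ge\delta$ for all $k\ge1$ and $\lambda_{r+1}(R_k)\to0$. If $r=1$, then $R_k$ converges to a sign matrix, with error $O(q^{2^k})$ for some $q<1$.
\end{lemma}

From now on we discard the null set of $A$ for which $R_0$ is undefined or equals $\one\one^T$. By Lemma \ref{lem:collapse}, our task is to rule out a terminal rank of two or more.

\section{Stretching Expands Volume}

\textbf{Intuition from Repeated Squaring.} Without centering and normalization, the iteration is $R\mapsto R^2$. This fails to align the data only when the top eigenvalue is tied, which has probability zero. With normalization the spectrum is reshaped at every step, so a near tie might be restored forever. We exclude this by counting volume: an injective map that expands volume cannot keep a set of positive volume inside a region of finite volume.

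\subsection{Linearizing One Step}

Suppose that the vectors $x_i$ span $\RR^r$, with $r\ge2$, and that we measure their cosines in the inner product given by a positive definite matrix $P$. By Lemma \ref{lem:stretch}, one step replaces $P$ by
\[
\Psi(P)=P\,\Cov\!\Big(x_i\big/\sqrt{x_i^TPx_i}\Big)\,P,
\]
where $\Cov$ is the empirical covariance. The derivative of $\Psi$ at $I$ is the following operator on symmetric matrices:
\begin{equation}\label{eq:N}
N(H)=HC+CH-\avg\big[(x_i^THx_i)\,\sym(x_iz_i^T)\big],\qquad N(I)=C.
\end{equation}
Because of the centering, $N$ need not be self-adjoint. The key to our analysis is that it becomes positive once its argument is shifted by the right multiple of the identity (proof in Appendix \ref{app:jac}).

\begin{lemma}\label{lem:pos}
For every symmetric $G$,
\[
\tr\big[G\,N\big(G+(m^TGm)I\big)\big]=\avg\big[2|Gz_i|^2-(x_i\cdot Gz_i)\,((x_i+m)\cdot Gz_i)\big]\ \ge\ (1-|m|)\tr(GCG).
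\]
\end{lemma}

\subsection{Quantifying the Expansion}

For $2\le r\le n-1$, let $\MM_r$ be the embedded manifold of correlation matrices of rank $r$. It is the quotient of the spanning tuples in $(S^{r-1})^n$ by the free action of $O(r)$. The uniform probability measure on tuples induces a measure $\vol$ on $\MM_r$ with a smooth positive density. Let $\MM_r^\circ$ be the open subset on which $C$ is invertible, or equivalently on which $f(R)$ has rank $r$. Lemma \ref{lem:pos} yields both properties that we need (proof in Appendix \ref{app:jac}).

\begin{theorem}\label{thm:jac}
The map $f:\MM_r^\circ\to\MM_r$ is an injective local diffeomorphism. Its Jacobian with respect to $\vol$ is
\[
\Jac f(R)=J(R)\prod_{i=1}^n\frac{\det C^{1/2}}{s_i^{\,r}},\qquad\text{where}\quad
J(R)=\frac{\det N}{(\det C)^{(r+1)/2}}\ \ge\ 2^{r(r-1)/2}\,\frac{(1-b(R))^r}{1+b(R)^2}.
\]
In particular, $J(R)\ge18/17$ whenever $b(R)\le1/4$.
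\end{theorem}

\textbf{Remarks.} The product over $i$ is the Jacobian of stretching by a \textit{fixed} matrix, and it can be much smaller than one. We will absorb it by weighting $\vol$ with reciprocals of $r\times r$ minors. The factor $J$ is the extra expansion that arises because the stretching depends on the data. Its lower bound does not involve $n$.

\section{Alignment outside a Null Set}

The results of this section hold for every $n\ge3$. Null sets refer to Lebesgue measure on $\RR^{n\times n}$. The same statements hold if $A$ ranges over correlation matrices, with Lebesgue measure on the entries above the diagonal.

\subsection{Orbits with Small Imbalance}

A typical orbit has rank $n-1$ at every finite time and only approaches $\MM_r$. The approach is doubly exponential, which is fast enough for Theorem \ref{thm:jac} to apply (proof in Appendices \ref{app:reduce} and \ref{app:balanced}).

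\begin{theorem}\label{thm:balanced}
For almost every $A$, if $\limsup_k b(R_k)\le1/4$, then $R_k$ converges to a sign matrix.
\end{theorem}

\subsection{Orbits That Converge}

At a fixed point, we can compute the trace of the linearization exactly. This requires neither a bound on the imbalance nor a classification of fixed points (proof in Appendix \ref{app:fixed}).

\begin{theorem}\label{thm:fixed}
At every fixed point of rank $r\ge2$, the derivative of $f$ along $\MM_r$ has an eigenvalue of modulus greater than one. For almost every $A$, if $R_k$ converges, then its limit is a sign matrix.
\end{theorem}

\section{Application to Random Starts}

To apply Theorem \ref{thm:balanced}, we must control the imbalance for all time, although random matrix theory directly describes only the first few steps. We bridge this gap by showing that the sign patterns of late iterates come from the top of the spectrum of $R_0$.

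\subsection{Locating the Direction of Alignment}

Define
\[
\alpha_k=\min_i|\Pi R_ke_i|^2,\qquad \gamma_k=\prod_{j<k}\alpha_j^{2^{-j-1}}.
\]
The following lemma is deterministic (proof in Appendix \ref{app:memory}).

\begin{lemma}\label{lem:memory}
Every orbit has the following properties.
\begin{enumerate}
\item[(a)] $1\le\|R_k\|\le(\|R_0\|/\gamma_k)^{2^k}$ for all $k$.
\item[(b)] Suppose that every unit vector $y$ with $y^TR_0y>\kappa$ satisfies $|\avg\sign y_i|\le\eta$. If $\liminf_k\gamma_k>\kappa$, then $\limsup_k b(R_k)\le\eta$.
\item[(c)] Let $n\ge4096$, $K\ge1$ and $\eps\ge2^{-K}\log4$. If $\gamma_K\ge e^{-\eps}\|R_0\|$, then $\gamma_k\ge e^{-12\eps}\|R_0\|$ for all $k\ge K$.
\end{enumerate}
\end{lemma}

By part (c), it is enough to follow the orbit for a number of steps that does not depend on $n$.

\subsection{Convergence from Independent Entries}

\begin{definition}[Random Start]
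A \textbf{random start} is an $n\times n$ matrix $A$ of independent entries with a common law, not depending on $n$, that has a density and is the image of the standard Gaussian law under an odd Lipschitz function. Since $f$ ignores scale, we normalize the variance to one.
\end{definition}

This includes Gaussian entries and the uniform entries used in \cite{AH1}. For such matrices, vectors near the top of the spectrum have balanced signs (proof in Appendix \ref{app:signs}).

\begin{lemma}\label{lem:signs}
Let $A$ be a random start and $\eta\in(0,1/4]$. There are $\eps,c>0$ such that, for all large $n$ and with probability at least $1-e^{-cn}$, every unit vector $v$ with $|A^Tv|^2\ge(4-\eps)n$ satisfies $|\avg\sign v_i|\le\eta$.
\end{lemma}

We can now state our main theorem (proof in Appendix \ref{app:random}).

\begin{theorem}\label{thm:random}
Let $A$ be a random start and $\eta>0$. There is $c>0$ such that, for all large $n$ and with probability at least $1-e^{-cn}$, the sequence $R_k$ converges to a sign matrix $\sigma\sigma^T$ with $|\sum_i\sigma_i|\le\eta n$.
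\end{theorem}

\subsection{The Number of Iterations}

The fourth empirical law of \cite{AH1} asserts that the time after which all steps $|R_{k+1}-R_k|$ stay below a fixed tolerance is bounded independently of $n$. The proof of Theorem \ref{thm:random} shows that this time tends to infinity in probability.

\begin{corollary}\label{cor:time}
Let $A$ be a random start. For each fixed $k$, the ratio $|R_{k+1}-R_k|/\sqrt n$ converges in probability to a positive constant. Moreover, with probability tending to one, $\|R_k\|\le\sqrt n$ for all $k\le\log_2\log n$, whereas a sign matrix has operator norm $n$.
\end{corollary}

\section{Conclusion}

We treated iterated correlation as repeated stretching, and showed that the stretching is injective and, at small imbalance, expands volume. This gave convergence to a sign matrix from a random start with exponentially small failure probability. A trace identity further showed that all other limits have probability zero in every dimension.

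Our results leave one way for convergence to fail on a set of positive measure: an orbit that has no limit and whose imbalance exceeds $1/4$ infinitely often. Our lower bound on $J$ falls below one at large imbalance, so excluding this case would need a bound averaged along the orbit. It would also be interesting to bound the number of iterations from above.

\begin{thebibliography}{99}
\bibitem{AH1} I. Alhajj Hassan. Empirical laws for iterated correlation matrices. arXiv:2512.15421, 2025.
\bibitem{AH2} I. Alhajj Hassan. Fixed points, stability, basin geometry, and global convergence of the $3\times3$ correlation map. arXiv:2608.03404, 2026.
\bibitem{AH3} I. Alhajj Hassan. Local quadratic convergence of iterated correlation matrices: bounds and counterexamples. arXiv:2610.24592, 2026.
\bibitem{BS} Z. Bai and J. W. Silverstein. \textit{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.
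\bibitem{Bhatia} R. Bhatia. \textit{Matrix Analysis}. Springer, 1997.
\bibitem{BBA} R. L. Breiger, S. A. Boorman, and P. Arabie. An algorithm for clustering relational data with applications to social network analysis and comparison with multidimensional scaling. \textit{J. Math. Psych.}, 12:328--383, 1975.
\bibitem{Chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{Chen} C.-H. Chen. Generalized association plots: information visualization via iteratively generated correlation matrices. \textit{Statistica Sinica}, 12:7--29, 2002.
\bibitem{HJ} R. A. Horn and C. R. Johnson. \textit{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.
\bibitem{JRU} S. Jain, A. Radhakrishnan, and C. Uhler. A mechanism for producing aligned latent spaces with autoencoders. arXiv:2106.15456, 2021.
\bibitem{Kruskal} J. B. Kruskal. A theorem about CONCOR. Unpublished manuscript, Bell Laboratories, 1977.
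\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \textit{Math. Program.}, 176:311--337, 2019.
\bibitem{McQuitty} L. L. McQuitty. Multiple clusters, types, and dimensions from iterative intercolumnar correlational analysis. \textit{Multivariate Behavioral Research}, 3:465--477, 1968.
\bibitem{Rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \textit{Systems \& Control Letters}, 42:161--168, 2001.
\bibitem{Schwartz} J. E. Schwartz. An examination of CONCOR and related methods for blocking sociometric data. \textit{Sociological Methodology}, 8:255--282, 1977.
\bibitem{Vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:stretch} and \ref{lem:collapse}: Stretching and Terminal Rank}
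\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:stretch}]
Row $i$ of $R$ has mean $x_i\cdot m$. Hence the $i$-th coordinate of $\Pi Re_i$ is $1-x_i\cdot m\ge1-|m|$, which is positive because the $x_i$ are not all equal. The formula follows from $(R\Pi R)_{ij}=n\,x_i^TCx_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
Let $R\ne\one\one^T$. The vector $\one-Re_i$ has nonnegative coordinates with sum $n(1-x_i\cdot m)$, so
\[
|\Pi Re_i|=|\Pi(\one-Re_i)|\le n(1-x_i\cdot m).
\]
The unit vectors $y_i=\Pi Re_i/|\Pi Re_i|$ therefore satisfy $(y_i)_i\ge1/n$. Their Gram matrix is $f(R)$, and their mean $\bar y$ is orthogonal to $\one$. Thus
\[
1\le\sum_i(y_i-\bar y)_i\le\Big(n\sum_i|y_i-\bar y|^2\Big)^{1/2}=n\sqrt{1-b(f(R))^2}.
\]
For $k\ge1$ this gives $b(R_k)^2\le1-n^{-2}$ and $(1-b(R_k))^2\ge\delta$. Lemma \ref{lem:stretch} then bounds the centered rows.

Since $R_k\Pi R_k\preceq R_k^2$, it follows that $\lambda_j(R_{k+1})/\delta\le(\lambda_j(R_k)/\delta)^2$ for all $j$ and all $k\ge1$. An eigenvalue that once falls below $\delta$ is therefore $O(q^{2^k})$ for some $q<1$. Let $r$ be the number of eigenvalues that never do so. We have $1\le r\le n-1$ because $\lambda_1(R_k)\ge1$ and $\lambda_n(R_k)=0$.

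If $r=1$, then $R_k=vv^T+O(q^{2^k})$ with $v_i^2=1+O(q^{2^k})$. So $R_k$ is within $O(q^{2^k})$ of some $\sigma\sigma^T$, and for large $k$ the bound on $b(R_k)$ forces $\sigma$ to contain both signs. There are finitely many sign matrices, and each is a fixed point at which $f$ is continuous. Hence $\sigma\sigma^T$ is eventually independent of $k$.
\end{proof}

\section{Proofs of Lemma \ref{lem:pos} and Theorem \ref{thm:jac}: Injectivity and Expansion}
\label{app:jac}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
We have $\tr(GCG)=\avg|Gz_i|^2$ and $\tr(GC)=\avg x_i\cdot Gz_i$. By \eqref{eq:N}, the left side of the lemma equals
\[
\avg\big[2|Gz_i|^2-(x_i^TGx_i-m^TGm)(x_i\cdot Gz_i)\big].
\]
Now use $x_i^TGx_i-m^TGm=(x_i+m)\cdot Gz_i$ and $|x_i+m|\le1+|m|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jac}]
\textit{Injectivity.} Let $R,\tilde R\in\MM_r^\circ$ satisfy $f(R)=f(\tilde R)$. By Lemma \ref{lem:stretch}, there is an orthogonal $O$ with $\tilde C^{1/2}\tilde x_i/\tilde s_i=OC^{1/2}x_i/s_i$ for all $i$. Put $M=\tilde C^{-1/2}OC^{1/2}$ and $P=M^TM$. Then $\tilde x_i=Mx_i/|Mx_i|$, and
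\[
\Psi(P)=M^T\tilde CM=C=\Psi(I).
\]
It suffices to show that $P$ is a multiple of $I$. Let $B=P^{-1}-I$, and for $t\in[0,1]$ put
\[
P_t=(I+tB)^{-1},\qquad \Psi_t=\Psi(P_t),\qquad h(t)=\tr(B\Psi_t)/\tr\Psi_t.
\]
The matrix $\Psi_t$ is positive semidefinite and nonzero, and $h(0)=h(1)$.

Let $m_t,C_t,N_t$ belong to the unit vectors $P_t^{1/2}x_i/|P_t^{1/2}x_i|$, and let $H=-P_tB$. Then
\[
\dot P_t=P_t^{1/2}HP_t^{1/2},\qquad \Psi_t=P_t^{1/2}C_tP_t^{1/2},\qquad \dot\Psi_t=P_t^{1/2}N_t(H)P_t^{1/2}.
\]
Set $G=P_t(B-hI)$, which is symmetric. We obtain $\tr(GC_t)=0$ and $\dot h\,\tr\Psi_t=\tr[GN_t(H)]$. Since $P_t=I+tH$, we also have
\[
G=-(1+th)H-hI,\qquad 1+th=\tr(P_t^{-1}\Psi_t)/\tr\Psi_t>0.
\]
Because $\tr[GN_t(I)]=\tr(GC_t)=0$, adding a multiple of $I$ to the argument of $N_t$ does not change $\tr[GN_t(\cdot)]$. Lemma \ref{lem:pos} therefore gives
\[
\dot h\,\tr\Psi_t\le-\frac{1-|m_t|}{1+th}\,\tr(GC_tG)\le0.
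\]
As $h(0)=h(1)$, the derivative $\dot h$ vanishes identically. At $t=0$ the matrix $C$ is invertible and $|m|<1$, so $G=0$. Hence $B$ and $P$ are multiples of $I$.

\textit{The Jacobian.} On tuples, $f$ lifts to $F(x)_i=gx_i/|gx_i|$ with $g=C^{1/2}$. The lift commutes with $O(r)$, so it has the same Jacobian as $f$. For a fixed $g$, the map $x\mapsto gx/|gx|$ of $S^{r-1}$ has Jacobian $\det g/|gx|^r$. It remains to account for the variation of $g$.

A variation $\dot x$ produces $\dot C=V\dot x:=2\avg\sym(\dot x_iz_i^T)$. Given any symmetric $\dot C$, let $\dot g$ solve $g\dot g+\dot gg=\dot C$, and put
\[
Y=g^{-1}\dot g,\qquad H=Y+Y^T,\qquad (U\dot C)_i=Yx_i-(x_i^TYx_i)x_i.
\]
Then $DF$ is $I+UV$ followed by the derivative for fixed $g$. We have $\dot C=gHg=CY+Y^TC$, and so
\[
(I+VU)(gHg)=CY+Y^TC+YC+CY^T-\avg\big[(x_i^THx_i)\sym(x_iz_i^T)\big]=N(H).
\]
The map $H\mapsto gHg$ has determinant $(\det C)^{(r+1)/2}$. Thus $\det(I+UV)=\det(I+VU)=J(R)$.

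\textit{The lower bound.} Write $b=|m|$, $L(G)=GC+CG$, and $\tilde N(G)=N(G+(m^TGm)I)$. Then $\det\tilde N=(1+b^2)\det N$. Let $u_i$ be the midpoint of the unit vectors $x_i$ and $(x_i+m)/|x_i+m|$. For every $w$,
\[
(x_i\cdot w)\,((x_i+m)\cdot w)\le(1+b)(u_i\cdot w)^2,\qquad |u_i|\le1.
\]
Give the symmetric matrices the inner product $\langle G,G'\rangle=\tr(GCG')$, and define a self-adjoint operator $T$ by $\langle G,TG\rangle=\avg(u_i\cdot Gz_i)^2$. Then $0\preceq T\preceq I$. The functional $G\mapsto u_i\cdot Gz_i$ has squared norm at most $z_i^TC^{-1}z_i$, so $\tr T\le\avg z_i^TC^{-1}z_i=r$.

With $\kappa=(1+b)/2<1$, Lemma \ref{lem:pos} gives
\[
\tr[G\tilde N(G)]\ge2\langle G,(I-\kappa T)G\rangle,\qquad\text{while}\qquad \tr[GL(G)]=2\langle G,G\rangle.
\]
The Ostrowski--Taussky inequality \cite[Section 7.8]{HJ} states that $\det M\ge\det\sym M$ for a real matrix whose symmetric part is positive definite. Hence $\det\tilde N\ge\det L\cdot\det(I-\kappa T)$. Since $1-\kappa t\ge(1-\kappa)^t$ for $t\in[0,1]$, the last factor is at least $((1-b)/2)^r$. Finally,
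\[
\det L=\prod_{i\le j}\big(\lambda_i(C)+\lambda_j(C)\big)\ge2^{r(r+1)/2}(\det C)^{(r+1)/2}.
\]
This proves the bound on $J$. In particular $J>0$, so $f$ is a local diffeomorphism. At $b=1/4$ the bound equals $18/17$ for $r=2$ and increases with $r$.
\end{proof}

\section{Reduction to the Terminal Rank}
\label{app:reduce}

Fix $r\ge2$ and an open set $U$ whose closure is a compact subset of $\MM_r^\circ$. For $a\in\MM_r$ and a small symmetric $n\times n$ matrix $Y$, put
\[
R(a,Y)=E_YaE_Y+Y,\qquad E_Y=\diag\big(\sqrt{1-Y_{ii}}\big).
\]
A correlation matrix $R$ near $\MM_r$ has a representation of this form in which $Y$ is the part of its spectral decomposition belonging to the $n-r$ smallest eigenvalues. We call this pair $(a,Y)$ the \textit{splitting} of $R$. It depends smoothly on $R$, because $\lambda_r(R)>\lambda_{r+1}(R)$.

Let $\Phi(a,Y)$ be the splitting of $f(R(a,Y))$. The map $\Phi$ is smooth near $\bar U\times\{0\}$, and we write
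\[
\Phi(a,Y)=\big(f(a)+e(a,Y),\ Y'(a,Y)\big).
\]
Clearly $e(a,0)=0$. Since $R(a,Y)$ is within $|Y|$ of a matrix of rank $r$, its matrix of centered and normalized rows has $(r+1)$-th singular value $O(|Y|)$. Hence $Y'=O(|Y|^2)$. It follows that $\partial_ae$ and all first derivatives of $Y'$ are $O(|Y|)$.

Let $B_\eps=\{Y:|Y|<\eps\}$, and let $\Delta$ denote the difference between the values at two points. By compactness there is a constant $L$ such that, on $U\times B_\eps$ and for all small $\eps$,
\begin{equation}\label{eq:skew}
|e|\le L|Y|,\quad |Y'|\le L|Y|^2,\quad |\Delta e|\le L\eps|\Delta a|+L|\Delta Y|,\quad |\Delta Y'|\le L\eps(|\Delta a|+|\Delta Y|).
\end{equation}
We call $U$ \textit{transient} if, for some such $\eps$ and every $Y\in B_\eps$, the set
\[
Z(Y)=\{a:\ \Phi^k(a,Y)\in U\times B_\eps\text{ for all }k\ge0\}
\]
is null in $\MM_r$.

\begin{lemma}\label{lem:lift}
If $U$ is transient, then the matrices $A$ whose orbit has all its limit points in $U$ form a null set.
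\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of $R\in\MM_{n-1}$ such that $f^k(R)$ has a splitting in $U\times B_\eps$ for all $k\ge0$. We first show that $\vol\mathcal Z=0$. Write unit vectors in $\RR^{n-1}$ as $(\sqrt{1-|y_i|^2}\,x_i,\ y_i)$, with $x_i\in S^{r-1}$ and $y_i\in\RR^{n-1-r}$. The uniform measure is a product measure in $(x,y)$, with $x$ uniform. The Gram matrix of the tuple is $R(a,Y)$, where $a$ and $Y$ are the Gram matrices of $x$ and $y$.

Let $\mathcal O$ be the open set of tuples with $(a,Y)\in U\times B_\eps$. For $k\ge1$, the point $\Phi^k(a,Y)$ is the splitting of $f^k(R(a,Y))$. So a tuple in $\mathcal O$ with Gram matrix in $\mathcal Z$ has $a\in Z(Y)$, and by Fubini's theorem such tuples form a null set. Every tuple with Gram matrix in $\mathcal Z$ can be rotated into $\mathcal O$ by passing to principal axes. Countably many rotations of $\mathcal O$ cover the union of all its rotations, and so $\vol\mathcal Z=0$.

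If $A$ is Gaussian, then $f(A)$ has law $\vol$ on $\MM_{n-1}$. The complement of $\MM_{n-1}^\circ$ is null, since $n$ independent uniform points on $S^{n-2}$ are almost surely affinely independent. By Theorem \ref{thm:jac}, preimages of null sets under $f$ are null. Hence almost every orbit stays in $\MM_{n-1}$ and never enters $\mathcal Z$. An orbit in $\MM_{n-1}$ with all its limit points in $U$ does enter $\mathcal Z$, which proves the lemma.

The argument also applies when $A$ is a correlation matrix. Indeed, $f$ maps the connected set of positive definite correlation matrices analytically into $\MM_{n-1}$. It is a submersion near $\MM_{n-1}^\circ$ by Theorem \ref{thm:jac}, and hence almost everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:balanced}: Orbits with Small Imbalance}
\label{app:balanced}

\begin{proof}
Suppose that an orbit has terminal rank $r\ge2$ and $\limsup b(R_k)\le1/4$. By Lemma \ref{lem:collapse}, its limit points lie in
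\[
\Lambda=\{R\in\MM_r:\ b(R)\le1/4,\ \lambda_r(R)\ge\delta,\ \lambda_r(f(R))\ge\delta\}.
\]
This is a compact subset of $\MM_r^\circ$ on which $J\ge18/17>1.05$. Choose an open $U\supset\Lambda$, with compact closure in $\MM_r^\circ$, on which $J\ge1.05$. By Lemmas \ref{lem:collapse} and \ref{lem:lift}, it suffices to show that $U$ is transient.

Fix a small $\eps$ and $Y_0\in B_\eps$. Write $(a_k,Y_k)=\Phi^k(a_0,Y_0)$, and let $\Omega_k$ be the open set of $a_0$ whose orbit lies in $U\times B_\eps$ up to time $k$.

\textit{Step 1: the map $a_0\mapsto a_k$ is injective on $\Omega_k$.} By Theorem \ref{thm:jac} and compactness, $|\Delta f|\ge c_0|\Delta a|$ on $\bar U$ for some $c_0>0$. Suppose that two points of $U\times B_\eps$ satisfy $|\Delta Y|\le\sqrt\eps\,|\Delta a|$. By \eqref{eq:skew}, their images $(a',Y')$ satisfy
\[
|\Delta a'-\Delta f|\le2L\sqrt\eps\,|\Delta a|,\qquad |\Delta Y'|\le2L\eps|\Delta a|.
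\]
For small $\eps$ this gives $|\Delta a'|\ge(c_0/2)|\Delta a|$ and $|\Delta Y'|\le\sqrt\eps\,|\Delta a'|$. Since $\Delta Y_0=0$, injectivity follows by induction.

The same inequalities hold for tangent vectors. Hence the linear map $da_j\mapsto da_{j+1}$ is within $2L\sqrt\eps$ of $Df(a_j)$, and $a_{j+1}$ is within $L\eps$ of $f(a_j)$. For small $\eps$, the Jacobian of this linear map is therefore at least $0.99\Jac f(a_j)$. Put
\[
\theta=1.03,\qquad d_k=\prod_{j<k}\det C(a_j)^{1/2},\qquad t_{k,i}=\prod_{j<k}s_i(a_j).
\]
By Theorem \ref{thm:jac}, the Jacobian $\Jac_k$ of $a_0\mapsto a_k$ satisfies
\begin{equation}\label{eq:jack}
\Jac_k\ge\theta^k\prod_{i=1}^n\frac{d_k}{t_{k,i}^{\,r}}.
\end{equation}

\textit{Step 2: the product in \eqref{eq:jack} is controlled by minors.} For $S\subset[n]$ of size $r$, put
\[
v_S(a)=\sqrt{\det a_{SS}}=|\det(x_i)_{i\in S}|\le1,\qquad p_{k,S}=d_k\Big/\prod_{i\in S}t_{k,i}.
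\]
For $i\in S$ and $j\notin S$, let $S_{ij}$ be $S$ with $i$ replaced by $j$. Since $p_{k,S_{ij}}=p_{k,S}\,t_{k,i}/t_{k,j}$, we have
\begin{equation}\label{eq:minors}
\prod_{i=1}^n\frac{d_k}{t_{k,i}^{\,r}}=p_{k,S}^{\,n-r(n-r)}\prod_{i\in S,\ j\notin S}p_{k,S_{ij}}.
\end{equation}
By compactness, there are constants $\beta>1$ and $c_1>0$ with $\beta^{-k}\le p_{k,S}\le\beta^k$ and $\max_Sv_S\ge c_1$ on $U$.

Let $a_0\in Z(Y_0)$. Lemma \ref{lem:stretch} gives $v_S(f(a_k))=v_S(a_k)\,p_{k+1,S}/p_{k,S}$. If $L\eps\le1/2$, then \eqref{eq:skew} gives $|a_{k+1}-f(a_k)|\le L|Y_k|\le2^{-2^k}$. The function $v_S$ is H\"older continuous with exponent $1/2$. So the ratios $u_{k,S}=v_S(a_k)/p_{k,S}$ satisfy
\[
|u_{k+1,S}-u_{k,S}|=O\big(\beta^k2^{-2^{k-1}}\big).
\]
They are therefore bounded by a constant $M$, and they converge to limits $\ell_S$ with error $o(\beta^{-k})$. In particular, for all $S$ and $k$,
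\begin{equation}\label{eq:plower}
p_{k,S}\ge\frac{v_S(a_k)+\beta^{-k}}{M+1}.
\end{equation}

Choose $S$ such that $v_S(a_k)\ge c_1$ for infinitely many $k$. At these times $u_{k,S}\ge c_1\beta^{-k}$, which forces $\ell_S>0$. Hence, at these times, $p_{k,S}=v_S(a_k)/u_{k,S}$ lies between two positive constants depending on $a_0$. Define
\[
\rho_k(a)=\sum_{S:\ v_S(a)\ge c_1}\ \prod_{i\in S,\ j\notin S}\frac1{v_{S_{ij}}(a)+\beta^{-k}}.
\]
Combining \eqref{eq:jack}, \eqref{eq:minors} and \eqref{eq:plower}, we conclude that
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\ \theta^{-k}\rho_k(a_k)\Jac_k(a_0)>0\qquad\text{for every }a_0\in Z(Y_0).
\end{equation}

\textit{Step 3: the weights have polynomial mass.} Fix the matrix $X_S=(x_i)_{i\in S}$, with $|\det X_S|\ge c_1$. For $j\notin S$, the $r$ numbers $v_{S_{ij}}$ are the absolute values of the coordinates of $Qx_j$, where $Q$ is the adjugate of $X_S$. The matrix $Q$ maps the unit ball into $[-1,1]^r$, and $|\det Q|\ge c_1^{r-1}$. The function $\prod_i(|(Qx)_i|+\beta^{-k})^{-1}$ does not decrease when $x$ is scaled towards the origin. So its mean over the sphere is at most its mean over the ball, which is at most a constant times
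\[
\Big(\int_{-1}^1\frac{dt}{|t|+\beta^{-k}}\Big)^r=O(k^r).
\]
Integrating over the $n-r$ vectors $x_j$ gives $\int\rho_k\,d\!\vol=O(k^{r(n-r)})$. By Step 1 and the change of variables formula,
\[
\int_{Z(Y_0)}\sum_k\theta^{-k}\rho_k(a_k)\Jac_k(a_0)\,d\!\vol(a_0)\le\sum_k\theta^{-k}\int\rho_k\,d\!\vol<\infty.
\]
By \eqref{eq:limsup}, the integrand on the left is infinite everywhere. Hence $Z(Y_0)$ is null.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}: Instability of Unaligned Fixed Points}
\label{app:fixed}

\begin{proof}
Let $R$ be a fixed point of rank $r\ge2$. Then $R\in\MM_r^\circ$, and by Lemma \ref{lem:stretch} there is an orthogonal $O$ such that $E=OC^{1/2}$ satisfies $Ex_i=s_ix_i$ for all $i$. So $E$ is diagonalizable with positive eigenvalues, and $E^TE=C$. Put $Z=E^{-1}$.

Let $\chi(P)\in\MM_r$ be the matrix of cosines of the $x_i$ in the inner product $P$. Since $Z$ only rescales each $x_i$, for $P$ near $I$ we have $f(\chi(P))=\chi(\Psi(P))=\chi(Z^T\Psi(P)Z)$. Differentiating at $I$ gives
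\begin{equation}\label{eq:semi}
Df(R)\circ D\chi(I)=D\chi(I)\circ\mathcal J,\qquad \mathcal J(H)=Z^TN(H)Z.
\end{equation}

\textit{The trace of $\mathcal J$.} On symmetric matrices, the map $H\mapsto S^THT+T^THS$ has trace $\tr S\tr T+\tr(ST)$. Taking $S=Z$ and $T=CZ=E^T$, the terms $HC+CH$ in \eqref{eq:N} contribute $\tr Z\tr E+\tr(Z^2C)$. The remaining term is an average of maps of rank one, and it contributes
\[
-\avg\big[(x_i^TZx_i)(z_i^TZx_i)\big]=-\avg\big[s_i^{-2}z_i\cdot x_i\big]=-\avg\big[z_i^TZ^2x_i\big]=-\tr(Z^2C).
\]
Therefore
\[
\tr\mathcal J=\tr E\,\tr E^{-1}\ge r^2>r(r+1)/2.
\]
The trace exceeds the dimension, so $\mathcal J$ has an eigenvalue of modulus greater than one.

\textit{This eigenvalue belongs to $Df(R)$.} By \eqref{eq:semi}, it suffices to show that $\mathcal J$ is the identity on the kernel of $D\chi(I)$. If $H$ is in this kernel and $q_i=x_i^THx_i$, then
\[
x_i^THx_j=\tfrac12(q_i+q_j)\,x_i\cdot x_j\qquad\text{for all }i,j.
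\]
Consequently $\sum_jc_jx_j=0$ implies $\sum_jc_jq_jx_j=0$. So there is a linear map $Y$ with $Yx_j=\frac12q_jx_j$, and $H=Y+Y^T$. Then $N(H)=HC+CH-YC-CY^T=Y^TC+CY$. Since $Y$ commutes with $Z$ and $Z^TCZ=I$, we obtain $\mathcal J(H)=H$.

\textit{The point $R$ has a transient neighborhood.} Work in a chart of $\MM_r$ at $R$. The second component of $D\Phi(R,0)$ is zero. So the spectral subspace $\mathcal U$ of $D\Phi(R,0)$ for eigenvalues of modulus greater than one is nonzero and lies in $\{Y=0\}$. Let $\mathcal V$ be the complementary spectral subspace. Choose norms in which $D\Phi(R,0)$ expands $\mathcal U$ by at least $\mu_1$ and $\mathcal V$ by at most $\mu_2$, where $\mu_1>\mu_2>1$, and use their maximum on the sum.

On a small convex neighborhood $U\times B_\eps$, the nonlinear part of $\Phi$ has Lipschitz constant at most $(\mu_1-\mu_2)/2$. Consider two distinct points there whose difference has a $\mathcal U$-component at least as large as its $\mathcal V$-component. Their images have the same property, and the $\mathcal U$-component grows by a factor of at least $(\mu_1+\mu_2)/2>1$. The two points therefore cannot both remain in $U\times B_\eps$ forever. So each line parallel to $\mathcal U$ contains at most one point that remains, and $U$ is transient by Fubini's theorem.

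Countably many such neighborhoods cover all fixed points of rank at least two. By Lemma \ref{lem:collapse}, the limit of a convergent orbit differs from $\one\one^T$, so it is a fixed point. By Lemma \ref{lem:lift}, for almost every $A$ this limit has rank one and is thus a sign matrix.
\end{proof}

As a check, for $n=3$ the trace formula gives $1+\frac32+\frac32$ and $1+1+\frac4{\sqrt3}$ at the two types of fixed point of rank two. This agrees with the multipliers $\frac32$ and $\frac{4\sqrt3}3$ found in \cite{AH2}.

\section{Proof of Lemma \ref{lem:memory}: The Direction of Alignment}
\label{app:memory}

\begin{proof}
Define diagonal matrices $\Gamma_k\succeq I$ by $\Gamma_0=I$ and $\Gamma_{k+1}=\alpha_k^{-1/2}\,\Gamma_k\diag(|\Pi R_ke_i|)$. Put $Q_k=\Gamma_kR_k\Gamma_k$. Since $\Pi\preceq I\preceq\Gamma_k^2$,
\[
Q_{k+1}=\alpha_k^{-1}\,\Gamma_kR_k\Pi R_k\Gamma_k\preceq\alpha_k^{-1}Q_k^2.
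\]
The L\"owner--Heinz theorem \cite[Chapter V]{Bhatia} states that $0\preceq X\preceq X'$ implies $X^p\preceq(X')^p$ for $0<p\le1$. Applying it with $p=2^{-k-1}$ and using induction, we get
\begin{equation}\label{eq:root}
Q_k^{2^{-k}}\preceq R_0/\gamma_k.
\end{equation}
Part (a) follows, because $1\le\|R_k\|\le\|Q_k\|$.

For (b), let $v\ne0$ satisfy $vv^T\preceq R_k$. The unit vector $y=\Gamma_kv/|\Gamma_kv|$ has the same signs as $v$, and $|v|^2yy^T\preceq Q_k$. Taking $2^k$-th roots and using \eqref{eq:root} gives
\[
y^TR_0y\ge\gamma_k\,|v|^{2^{1-k}}.
\]
So for all large $k$, every such $v$ with $|v|\ge1/k$ satisfies $|\avg\sign v_i|\le\eta$.

Now write $R_k$ as the Gram matrix of $x_i\in\RR^n$, let $g$ be a standard Gaussian vector in $\RR^n$, and take $v_i=g\cdot x_i/|g|$. Then $vv^T\preceq R_k$, and $\PP(|v|<1/k)\le\PP(|g_1|<|g|/k)$, which tends to zero as $k\to\infty$. We have $\EE[g\sign(g\cdot x_i)]=\sqrt{2/\pi}\,x_i$. Hence, for every unit vector $w$,
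\[
w\cdot m=\sqrt{\pi/2}\ \EE\big[(w\cdot g)\avg\sign v_i\big]\le\eta+\sqrt{\pi/2}\ \PP(|v|<1/k)^{1/2}.
\]
This proves (b).

For (c), let $h_k=\log(\|R_0\|/\gamma_k)$. Then $h_K\le\eps$ and $h_{k+1}-h_k=2^{-k-1}\log(1/\alpha_k)$. If $\|R_k\|\le n/4$, then $b(R_k)^2\le\|R_k\|/n\le1/4$, so $\alpha_k\ge1/4$ by Lemma \ref{lem:stretch}. Let $k_*$ be the first $k\ge K$ with $\|R_k\|>n/4$, or $\infty$ if there is none. For $K\le k\le k_*$,
\[
h_k\le\eps+2^{-K}\log4\le2\eps.
\]
If $k_*$ is finite, then (a) gives $2^{-k_*}\log(n/4)\le2\eps$. We always have $\alpha_k\ge\delta$ by Lemma \ref{lem:collapse}, and $\log(4n^4)\le5\log(n/4)$ for $n\ge4096$. So for $k\ge k_*$,
\[
h_k\le2\eps+2^{-k_*}\log(4n^4)\le12\eps.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:signs}: Balanced Signs near the Spectral Edge}
\label{app:signs}

We call an event \textit{overwhelming} if it has probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$. A random quantity is $o(1)$ if, for each $t>0$, it is overwhelmingly at most $t$ in absolute value. We use the following published facts.

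\begin{itemize}
\item Gaussian concentration \cite[Chapter 5]{Vershynin}. Since $A$ is a Lipschitz image of a Gaussian matrix, every $1$-Lipschitz function $F$ satisfies $\PP(|F(A)-\EE F(A)|>t)\le2e^{-ct^2}$.
\item The Marchenko--Pastur and Yin--Bai--Krishnaiah theorems \cite[Chapters 3 and 5]{BS}. In probability, the spectral distribution of $AA^T/n$ converges to a law $\nu$ with a density, support $[0,4]$ and mean one, and $\|A\|/\sqrt n\to2$. By concentration, $\|A\|/\sqrt n=2+o(1)$.
\item The Sudakov--Fernique inequality \cite[Chapter 7]{Vershynin}. Of two centered Gaussian processes, the one whose increments have smaller variances has the smaller expected supremum.
\end{itemize}

\begin{lemma}\label{lem:iso}
Let $W=BB^T/n$, where $B$ is $A$, $A^T$ or $A\Pi$. Let $\varphi$ be Lipschitz with compact support, and let $t>0$. There is $c>0$ such that, for all large $n$ and all unit vectors $u,v$,
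\[
\PP\Big(\Big|u^T\varphi(W)v-(u\cdot v)\int\varphi\,d\nu\Big|>t\Big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
The law of $W$ is invariant under conjugation by signed permutations, so $\EE\varphi(W)$ is a multiple of $I$. The multiple tends to $\int\varphi\,d\nu$, as $\Pi$ changes $W$ only by a matrix of rank one. Next, $\varphi(W)$ is a diagonal block of $\psi(X)$, where $\psi(s)=\varphi(s^2)$ and $X=n^{-1/2}\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. So $u^T\varphi(W)v$ is an $O(n^{-1/2})$-Lipschitz function of $A$, and concentration applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
Let $\mathcal T$ be the set of $v$ with $|v|\le1$ that have at most $(1-\eta)n/2$ negative coordinates. It is closed under setting coordinates to zero. If a unit vector $v$ has $|\avg\sign v_i|>\eta$, then $v$ or $-v$ lies in $\mathcal T$.

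\textit{Step 1: Gaussian matrices.} Let $g$ be a standard Gaussian vector, and choose $t>0$ with $\PP(-t<g_1<0)=\eta/4$. With probability tending to one, at least $(\frac12-\frac{3\eta}8)n$ coordinates of $g$ are at most $-t$. Each $v\in\mathcal T$ is then nonnegative on at least $\eta n/8$ of them, so $g\cdot v\le(|g|^2-\eta t^2n/8)^{1/2}$. Hence there is $\zeta>0$ with $\EE\sup_{v\in\mathcal T}g\cdot v\le(1-\zeta)\sqrt n$ for large $n$.

For unit vectors $u,u'$ and $v,v'\in\mathcal T$,
\[
|v-v'|^2+|u-u'|^2-|vu^T-v'u'^T|^2=2(1-v\cdot v')(1-u\cdot u')\ge0.
\]
By the Sudakov--Fernique inequality, a standard Gaussian matrix $\tilde A$ therefore satisfies
\[
\EE\sup_{v\in\mathcal T,\ |u|\le1}v^T\tilde Au\le(2-\zeta)\sqrt n.
\]

\textit{Step 2: vectors with small coordinates.} Fix $K\ge1$. Let $\mathcal T_K$ be the set of pairs $(v,u)$ with $v\in\mathcal T$, $|u|\le1$, and all coordinates of both vectors at most $K/\sqrt n$ in absolute value. Take a $(\zeta/20)$-net $\mathcal N\subset\mathcal T_K$ of size $e^{O(n)}$. With $\beta=n^{1/8}$, put
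\[
F(A)=\frac1{\beta n}\log\sum_{(v,u)\in\mathcal N}\exp\big(\beta\sqrt n\,v^TAu\big).
\]
This is within $O(1/\beta)$ of $\max_{\mathcal N}v^TAu/\sqrt n$. The third derivative of $F$ in $A_{ij}$ is $\beta^2\sqrt n$ times a third central moment of the numbers $v_iu_j$, so it is $O(\beta^2K^6n^{-5/2})$. Replace the $n^2$ entries by Gaussian entries one at a time. The first two moments match and the third is finite, so Taylor's theorem gives $|\EE F(A)-\EE F(\tilde A)|=O(K^6n^{-1/4})$.

By Step 1 and concentration, the maximum over $\mathcal N$ is overwhelmingly at most $(2-3\zeta/4)\sqrt n$. Using $\|A\|\le\frac52\sqrt n$ to pass from the net to $\mathcal T_K$, we find that overwhelmingly
\begin{equation}\label{eq:flat}
\sup_{(v,u)\in\mathcal T_K}v^TAu\le(2-\zeta/2)\sqrt n.
\end{equation}

\textit{Step 3: large coordinates carry little mass.} Let $\omega=\zeta/20$ and $W=AA^T/n$. Choose $\kappa>0$ and a compactly supported Lipschitz function $\varphi\ge0$ with $\varphi=1$ on $[4-\kappa,5]$ and $\int\varphi\,d\nu\le\omega^2/16$. Take a $\frac14$-net of the unit sphere in each coordinate subspace of dimension $\lfloor n/K^2\rfloor$. These nets have at most $(9eK^2)^{n/K^2}$ points in total. If $K$ is a large enough constant, Lemma \ref{lem:iso} and a union bound show that overwhelmingly $y^T\varphi(W)y\le\omega^2/8$ at all of these points. It follows that $y^T\varphi(W)y\le\omega^2/4$ for every unit $y$ with at most $n/K^2$ nonzero coordinates.

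Put $\eps=\min(\kappa\omega^2/8,\ \zeta/4)$, and work on the overwhelming event $\|W\|\le4+\eps$. Each sparse $y$ as above has a projection of norm at most $\omega/2$ on the eigenvectors of $W$ with eigenvalue at least $4-\kappa$. A unit vector $v$ with $v^TWv\ge4-\eps$ has a projection of norm at most $\sqrt{2\eps/\kappa}\le\omega/2$ on the remaining eigenvectors. Hence $|y\cdot v|\le\omega$. At most $n/K^2$ coordinates of $v$ exceed $K/\sqrt n$ in absolute value, so together they have norm at most $\omega$. The same conclusion holds for $A^TA/n$.

Finally, suppose that a unit vector $v\in\mathcal T$ has $|A^Tv|^2\ge(4-\eps)n$. Let $u=A^Tv/|A^Tv|$, so that $|Au|\ge v^TAu=|A^Tv|$. Step 3 applies to both $v$ and $u$. Setting their large coordinates to zero produces $(v',u')\in\mathcal T_K$ with
\[
v'^TAu'/\sqrt n\ge\sqrt{4-\eps}-5\omega\ge2-3\zeta/8.
\]
This contradicts \eqref{eq:flat}.
\end{proof}

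\section{Proofs of Theorem \ref{thm:random} and Corollary \ref{cor:time}: Random Starts}
\label{app:random}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We may assume that $\eta\le1/4$. Let $W=A\Pi A^T/n$ and $M_p=\int t^p\,d\nu(t)$. Overwhelmingly $\|W\|\le5$, so Lemma \ref{lem:iso} applies to powers of $W$. For each fixed $p$, a union bound over $i$ gives
\begin{equation}\label{eq:powers}
\max_i|(W^p)_{ii}-M_p|=o(1),\qquad \max_i|(I-\Pi)W^pe_i|=o(1).
\end{equation}
Call a random matrix $E$ \textit{negligible} if $\|E\|$ is overwhelmingly bounded by a constant and $\max_i|EW^pe_i|=o(1)$ for each fixed $p\ge0$. This class contains $I-\Pi$ and all matrices of operator norm $o(1)$. It is closed under sums, under left multiplication by matrices of overwhelmingly bounded norm, and under right multiplication by $W$.

We claim that for each fixed $k$, with $q=2^k$,
\begin{equation}\label{eq:early}
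R_k=W^q/M_q+E_k\quad\text{with $E_k$ negligible},\qquad \alpha_k=M_{2q}/M_q^2+o(1).
\end{equation}
By \eqref{eq:powers}, $R_0=D^{-1}WD^{-1}$ for a positive diagonal $D$ with $\|D-I\|=o(1)$. So the first statement holds for $k=0$. If it holds for $k$, then
\[
R_k\Pi R_k=\frac{W^{2q}}{M_q^2}+\frac{E_kW^q}{M_q}-\frac{R_k(I-\Pi)W^q}{M_q}+R_k\Pi E_k,
\]
and the last three terms are negligible. By \eqref{eq:powers}, the diagonal entries of $R_k\Pi R_k$ are uniformly $M_{2q}/M_q^2+o(1)$. This gives the value of $\alpha_k$. It also shows that $R_{k+1}$ differs from $(M_q^2/M_{2q})R_k\Pi R_k$ by $o(1)$ in operator norm, which completes the induction.

The product defining $\gamma_K$ now telescopes, so $\gamma_K=(M_{2^K})^{2^{-K}}+o(1)$ for each fixed $K$. We have $M_p^{1/p}\to4$ as $p\to\infty$, and $\gamma_K\le\|R_0\|\le4+o(1)$ by Lemma \ref{lem:memory}(a). Let $\eps$ be as in Lemma \ref{lem:signs}, and choose $\eps'\in(0,1/24]$ with $4e^{-13\eps'}>4-\eps/2$. For a large constant $K$, we have $2^{-K}\log4\le\eps'$, and overwhelmingly $\gamma_K\ge e^{-\eps'}\|R_0\|$ and $\|R_0\|\ge4e^{-\eps'}$. Lemma \ref{lem:memory}(c) then gives
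\begin{equation}\label{eq:gamma}
\inf_{k\ge K}\gamma_k\ge e^{-12\eps'}\|R_0\|>4-\eps/2.
\end{equation}

Let $y$ be a unit vector with $y^TR_0y>4-\eps/2$. The unit vector $v=D^{-1}y/|D^{-1}y|$ has the same signs as $y$. Overwhelmingly, for all such $y$,
\[
|A^Tv|^2/n\ge v^TWv\ge(4-\eps/2)\min_iD_{ii}^2\ge4-\eps,
\]
and then $|\avg\sign y_i|\le\eta$ by Lemma \ref{lem:signs}. By \eqref{eq:gamma} and Lemma \ref{lem:memory}(b), overwhelmingly $\limsup_kb(R_k)\le\eta\le1/4$.

The matrix $A$ has a density. So by Theorem \ref{thm:balanced}, almost surely on this event, $R_k$ converges to a sign matrix $\sigma\sigma^T$. Finally, $|\sum_i\sigma_i|/n=b(\sigma\sigma^T)\le\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
A negligible matrix satisfies $|E|/\sqrt n=o(1)$. By \eqref{eq:powers} and \eqref{eq:early}, with $q=2^k$,
\[
\frac{|R_{k+1}-R_k|^2}{n}=\int\Big(\frac{t^{2q}}{M_{2q}}-\frac{t^q}{M_q}\Big)^2d\nu(t)+o(1),
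\]
and the integral is positive. For $k<K$, the norm $\|R_k\|$ is overwhelmingly bounded by \eqref{eq:early}. For $K\le k\le\log_2\log n$, Lemma \ref{lem:memory}(a) and \eqref{eq:gamma} give $\|R_k\|\le\exp(12\eps'2^k)\le\sqrt n$.
\end{proof}

\end{document}
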